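# Local Normal Equilibria in Transportation Networks with Non-Monotone and Discontinuous Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Palma and Nesterov proved that a network with a monotone and complete travel cost operator has a normal equilibrium. We extend this theorem to non-monotone costs. Normal equilibria cannot exist for all constant tolls without monotonicity, so we use the *local normal equilibrium*. It is the normal equilibrium for monotone costs and the Wardrop equilibrium for continuous costs. It exists for every locally bounded operator that satisfies a boundary condition and a regularity inequality at its discontinuities. Our main contribution is a converse. For *tame* locally bounded operators, semialgebraic ones for instance, on a feasible set of dimension at least two, the inequality holds if and only if an equilibrium exists after adding any continuous cost compatible with the boundary condition. For piecewise continuous costs with flat thresholds and natural values on the thresholds, we obtain explicit criteria of the same kind, for local normal and for user equilibria.

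## 1 Introduction

Wardrop equilibria exist whenever travel costs are continuous on a compact set of feasible flows (Smith [17]). Step tolls destroy continuity, and limited capacities destroy compactness. Two existence theories deal with discontinuous costs.

Bernstein and Smith [1] proved that a *user equilibrium* exists when the arc costs are bounded, lower semicontinuous and satisfy a regularity identity. Harks, Jäger, Markl and Schiewe [8] weakened this identity in order to treat transit networks with hard capacities.

De Palma and Nesterov [4] introduced the *normal equilibrium*, which is a solution of a Minty variational inequality. Their main theorem [4, Theorem 2] gives existence for monotone and complete costs, which may be discontinuous and unbounded. It also gives uniqueness of the arc flow under strict monotonicity. Later work on Minty inequalities showed that solvability on all compact convex sets is equivalent to proper quasimonotonicity (John [10]). If all constant shifts of the operator are allowed as well, it is equivalent to monotonicity (Lassonde [11]).

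Monotonicity is easily lost through asymmetric junction delays or several classes of drivers. These effects are usually continuous, and the modeler seldom knows them precisely. We therefore ask: *which discontinuous costs guarantee an equilibrium, whatever continuous cost is added to them?* A question of this type was settled for weighted atomic games by Harks and Klimm [9]. Our answers are the following.

- A local normal equilibrium exists for every locally bounded operator that satisfies a boundary condition and is *normally regular* (Theorem 2). It is unique if, in addition, the operator is strictly monotone near each equilibrium (Theorem 4). These two statements contain [4, Theorem 2].
- Normal regularity is also necessary for existence under all admissible continuous additions, provided that the operator is locally bounded and tame and the feasible set has dimension at least two (Theorem 3). Neither tameness nor the restriction on the dimension can be dropped.
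- For piecewise continuous costs with flat thresholds, again in dimension at least two and with natural values on the thresholds, the exact condition is a sign condition on the jumps. We also find the exact condition for user equilibria (Theorem 5).

The existence proof uses the standard convexification of limit values, as in Filippov [6], and Kakutani's theorem. The regularity inequality is an operator version of Clarke regularity [3]. It is related to Spingarn's submonotonicity [18], to the upper hulls of [1], and to the "upward jumps" of Milgrom and Roberts [12]. The main novelty lies in the converse statements, for which we know no precedent. They concern existence that survives perturbation. A particular operator may have an equilibrium without being regular, and we do not claim to contain the theorem of [8].

Section 2 fixes the notation, and Section 3 explains why the equilibrium concept has to be localized. Section 4 contains the existence theorem, its converse and the uniqueness theorem. Section 5 treats piecewise continuous costs, and Section 6 gives applications. Three technical lemmas are proved in the Appendix.

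## 2 Description of the model

We use the following notation:

$Q$ – a polytope in a Euclidean space $E$;

$L$ – the linear space parallel to the affine hull of $Q$;

$\mathcal D$ – an open convex subset of $E$;

$\mathcal F=Q\cap\mathcal D$ – the set of feasible flows, assumed nonempty;

$\operatorname{ri}\mathcal F$ – its relative interior;

$C:\mathcal F\to E$ – the cost operator, with no restriction on signs.

Open sets and neighborhoods are relative to $Q$. A direction $d$ is *feasible* at $x\in\mathcal F$ if $x+td\in\mathcal F$ for all small $t>0$.

A network gives two models of this kind. In the *path form*, $x_k$ is the flow on path $k$, for $k=1,\dots,M$. The polytope $Q$ consists of the nonnegative flows that meet the positive demands of all O/D pairs, and $C=(c_1,\dots,c_M)$ lists the path costs. Different classes of drivers count as different O/D pairs. For paths $k,l$ of the same pair, the direction $d_{kl}=1_l-1_k$ is called a *swap*. It is feasible when $x_k>0$.

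Path costs need not be additive. If they are, then $C(x)=\Psi^TT(\Psi x)$, where $\Psi$ is the arc-path incidence matrix and $T$ is the arc cost operator. We can then also use the *arc form*, in which $Q$ is the polytope of arc flows and $C=T$.

The hypothesis of [4] reads as follows in either form.

**Assumption 1** *The operator $C$ is defined and monotone on $\mathcal D$, that is, $\langle C(x)-C(y),x-y\rangle\ge0$. It is also complete: for each $y\in\mathcal D$, we have $\langle C(x),x-y\rangle\to+\infty$ as $x$ tends to a boundary point of $\mathcal D$.*

In place of completeness we use a familiar coercivity condition (compare [5, Section 2.2]):

**(B)** *There are $y_0\in\mathcal F$ and a compact set $N\subset\mathcal F$ such that $\langle C(x),x-y_0\rangle\ge0$ for all $x\in\mathcal F\setminus N$.*

A map $H:\mathcal F\to E$ is *admissible* for $C$ if it is continuous and $C+H$ satisfies (B). When $\mathcal F=Q$, condition (B) always holds, and every continuous map is admissible.

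## 3 The equilibrium concepts

### 3.1 Normal equilibrium

**Definition 1** ([4]) *A flow $x^*\in\mathcal F$ is a* normal equilibrium *if $\langle C(x),x-x^*\rangle\ge0$ for all $x\in\mathcal F$.*

The next theorem shows that, with this definition, Assumption 1 leaves almost no room for improvement. The necessity of monotonicity is a variant, for one fixed feasible set, of Lassonde's result [11].

**Theorem 1** *Let $C$ be arbitrary and $y_0\in\operatorname{ri}\mathcal F$. The operator $C+h$ has a normal equilibrium for every constant $h\in E$ if and only if $C$ is monotone on $\mathcal F$ and*
$$\langle C(x_n),x_n-y_0\rangle\to+\infty\quad\text{whenever } x_n\in\mathcal F,\ x_n\to\bar x\notin\mathcal F. \tag{1}$$

**Proof:**
Let $C$ be monotone and satisfy (1). By Minty's theorem (see [11, Theorem 4]), some $x^*\in\operatorname{cl}\mathcal F$ satisfies $\langle C(x)+h,x-x^*\rangle\ge0$ on $\mathcal F$. On the open segment from $y_0$ to $x^*$ this gives $\langle C(x)+h,x-y_0\rangle\le0$. Hence $x^*\in\mathcal F$ by (1). This is the argument of [4].

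Conversely, fix $x,y\in\mathcal F$ and take a normal equilibrium for $h=-\frac12(C(x)+C(y))$. Adding its inequalities at $x$ and at $y$ gives $\langle C(x)-C(y),x-y\rangle\ge0$.

Suppose that (1) fails, so that $\langle C(x_n),x_n-y_0\rangle\le R$ along some sequence $x_n\to\bar x\notin\mathcal F$. For every $z\in\mathcal F$, monotonicity gives
$$\langle C(x_n),z-y_0\rangle\le R+\langle C(z),z-x_n\rangle .$$
Since $y_0\in\operatorname{ri}\mathcal F$, the projections of $C(x_n)$ onto $L$ are bounded. A limit point $g$ of them satisfies $\langle C(z)-g,z-\bar x\rangle\ge0$ on $\mathcal F$.

Choose $\nu$ with $\langle\nu,z-\bar x\rangle<0$ for all $z\in\mathcal D$, and let $x^*$ be a normal equilibrium for $h=-g-\nu$. The point $z=\frac12(x^*+\bar x)$ lies in $\mathcal F$. Adding the inequalities
$$\langle C(z)-g,z-\bar x\rangle\ge0,\qquad \langle C(z)-g-\nu,z-x^*\rangle\ge0$$
gives $\langle\nu,x^*-\bar x\rangle\ge0$, a contradiction. □

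### 3.2 Local normal equilibrium and user equilibrium

From now on $C$ is locally bounded on $\mathcal F$. It may still be unbounded near the boundary of $\mathcal D$. For a feasible direction $d$, and in the path form for a feasible swap $d_{kl}$, put
$$\beta(x;d)=\liminf_{t\downarrow0}\langle C(x+td),d\rangle,\qquad
\beta_u(x;d_{kl})=\liminf_{t\downarrow0}c_l(x+td_{kl})-c_k(x).$$

**Definition 2** *A flow $x^*\in\mathcal F$ is a* local normal equilibrium *if $\beta(x^*;d)\ge0$ for all feasible directions $d$. It is a* user equilibrium *[1] if $\beta_u(x^*;d)\ge0$ for all feasible swaps $d$.*

Thus the inequality of Definition 1 is imposed only on infinitesimal deviations. For additive costs, a path flow is a local normal equilibrium exactly when its arc flow is one.

**Lemma 1** *(i) A normal equilibrium is a local normal equilibrium. For monotone $C$ the two concepts coincide.*

*(ii) For continuous $C$, local normal equilibria are the Wardrop equilibria, that is, the solutions of $\langle C(x^*),x-x^*\rangle\ge0$, $x\in\mathcal F$.*

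*(iii) If the path costs are lower semicontinuous, then $\beta_u\ge\beta$ on swaps. In particular, local normal equilibria are then user equilibria.*

**Proof:**
For a normal equilibrium, $\langle C(x^*+td),d\rangle\ge0$ for small $t>0$. If $C$ is monotone and $d=x-x^*$, this function of $t$ is nondecreasing on $(0,1]$, so $\langle C(x),x-x^*\rangle\ge\beta(x^*;d)$. This proves (i). Part (ii) is immediate. For (iii), write $c_l=(c_l-c_k)+c_k$ and take lower limits along the swap, as in [4, Theorem 4]. □

## 4 Existence results

### 4.1 Regular operators

Let $S$ be a dense subset of $\mathcal F$. Denote by $\Lambda(x)$ the set of all limits of $C(z_n)$ with $z_n\in S$ and $z_n\to x$. This set is nonempty and compact. Put
$$C^\circ(x;d)=\max_{g\in\Lambda(x)}\langle g,d\rangle .$$

**Definition 3** *The operator $C$ is* normally regular *if, for some dense set $S$,*
$$C^\circ(x;d)\le\beta(x;d)\quad\text{for all }x\in\mathcal F\text{ and all feasible }d. \tag{2}$$
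*In the path form, it is* user regular *if, for some dense set $S$,*
$$C^\circ(x;d)\le\beta_u(x;d)\quad\text{for all }x\in\mathcal F\text{ and all feasible swaps }d. \tag{3}$$

Condition (2) says that drivers who deviate meet the least favorable of the nearby cost regimes. Both inequalities hold automatically at points of continuity. Adding a continuous map $H$ to $C$ adds $\langle H(x),d\rangle$ to each of $C^\circ$, $\beta$ and $\beta_u$. Hence it preserves both kinds of regularity.

**Theorem 2** *Let $C$ be locally bounded and satisfy (B). If $C$ is normally regular, a local normal equilibrium exists. If $C$ is user regular, a user equilibrium exists.*

**Proof:**
The map $\Phi(x)=\operatorname{conv}\Lambda(x)$ is upper semicontinuous, with nonempty compact convex values. For small $\eta>0$, the compact convex set
$$N'=\{x\in Q:\ \operatorname{dist}(x,\operatorname{conv}(N\cup\{y_0\}))\le\eta\}$$
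lies in $\mathcal F$. Apply Kakutani's theorem on $N'\times\operatorname{conv}\Phi(N')$ to the map
$$(x,g)\mapsto \Big(\operatorname*{Argmin}_{z\in N'}\langle g,z\rangle\Big)\times\Phi(x).$$
We obtain $x^*\in N'$ and $g^*$ with
$$g^*\in\Phi(x^*),\qquad \langle g^*,z-x^*\rangle\ge0\quad\text{for all }z\in N'. \tag{4}$$

We claim that $x^*$ minimizes $\langle g^*,\cdot\rangle$ on all of $Q$. This is clear if $N'$ is a neighborhood of $x^*$. Otherwise $x^*\notin N$, and passing to the limit in (B) gives $\langle g^*,x^*-y_0\rangle\ge0$. Then $y_0$ is also a minimizer on $N'$. Since $N'$ is a neighborhood of $y_0$, both points are minimizers on $Q$.

Consequently, $C^\circ(x^*;d)\ge\langle g^*,d\rangle\ge0$ for every feasible $d$. It remains to apply (2) or (3). □

**Corollary 1** *Let $C$ satisfy Assumption 1 and let $H$ be continuous on $Q$. Then $C+H$ is locally bounded, normally regular and satisfies (B).*

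**Proof:**
A monotone operator on an open set is locally bounded [15]. Take $S=\mathcal F$. For $g\in\Lambda(x)$, monotonicity gives $\langle C(x+td)-g,td\rangle\ge0$, and (2) follows. Fix $y_0\in\mathcal F$. By completeness, the set where $\langle C(x)+H(x),x-y_0\rangle<0$ has no limit point outside $\mathcal F$. Its closure can serve as $N$. □

With $H=0$ and Lemma 1(i), we recover the existence statement of [4, Theorem 2].

**Example 1** Bernstein and Smith [1] take $\mathcal F=Q$ and bounded lower semicontinuous arc costs $t_a$, viewed as functions of the path flow. With $\bar t_a$ denoting the upper semicontinuous hull, they assume
$$\liminf_{t\downarrow0}c_l(x+td_{kl})=\sum_{a\in l\cap k}t_a(x)+\sum_{a\in l\setminus k}\bar t_a(x).$$
Then $\beta_u(x;d_{kl})=\sum_{a\in l\setminus k}\bar t_a(x)-\sum_{a\in k\setminus l}t_a(x)\ge C^\circ(x;d_{kl})$. So their theorem is also a case of Theorem 2.

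**Example 2** Let $\psi$ be continuously differentiable and let $\theta\ge0$ be continuous. Put $C(x)=\theta(x)\psi'(x)$ if $\psi(x)>0$, and $C(x)=0$ otherwise. This is a charge of variable size with a curved threshold, and in general it is not monotone. Where $\psi(x)=0$, we have $\beta(x;d)=\theta(x)\max\{0,\langle\psi'(x),d\rangle\}\ge C^\circ(x;d)$. Hence $C$ is normally regular.

### 4.2 Necessity of regularity

For the converse we must exclude certain infinite oscillations.

**Definition 4** *A vector $g$ is an* accessible limit *of $C$ at $x$ if there are nonempty connected open subsets $W_1\supset W_2\supset\cdots$ of $\operatorname{ri}\mathcal F$ such that*
$$\sup_{z\in W_j}\big(|z-x|+|C(z)-g|\big)\to0 .$$
*The operator is* tame *if there is a dense set $S\subset\operatorname{ri}\mathcal F$ with the following properties:*

*(a) for every $x\in\mathcal F$, all elements of $\Lambda(x)$ are accessible limits at $x$;*

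*(b) $S$ meets each segment $[x,y]$ with $x\in\mathcal F$, $y\in S$ in a dense subset of that segment.*

**Lemma 2** *Let $C(x)=R(x,\varphi(x))$, where $R$ is continuous on $\mathcal F\times\mathbb R^r$ and $\varphi:\mathcal F\to\mathbb R^r$ is locally bounded. Then $C$ is tame in each of the following cases:*

*(i) $\varphi$ is the restriction of a semialgebraic map on $Q$;*

*(ii) $\varphi(x)=(\varphi_i(\langle w_i,x\rangle))_{i=1}^r$, where each $\varphi_i$ is defined on an open interval and has finite one-sided limits at all its points.*

The proof is in the Appendix. Case (ii) covers separable arc costs with one-sided limits, even with a dense set of jumps, combined with arbitrary continuous interactions.

**Theorem 3** *Let $\dim Q\ge2$, and let $C$ be locally bounded and tame, with $S$ as in Definition 4. The following statements are equivalent:*

*(i) inequality (2) holds with this set $S$;*

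*(ii) $C$ is normally regular;*

*(iii) $C+H$ has a local normal equilibrium for every admissible $H$.*

In the arc form, $H$ is an ordinary arc cost operator on the same network.

To prove the theorem, we must build a continuous cost under which every flow has a profitable deviation. On a compact feasible set, Brouwer's theorem forces any continuous field of feasible directions to vanish somewhere. We push this zero through the sets $W_j$ into a point where (2) fails. Pushing a zero out of a connected open set is a classical device in topology. Here it must be combined with a choice of the limit value $g$ that keeps the added cost continuous at the end point.

For a fixed vector $g$, put
$$m(x)=\lim_{r\downarrow0}\ \sup\{|C(z)-g|:\ z\in\mathcal F,\ |z-x|\le r\}.$$
The next two lemmas are also proved in the Appendix.

**Lemma 3** *Let $\dim Q\ge2$, let $g$ be an accessible limit at $\bar x$, and let $y\in\operatorname{ri}\mathcal F\setminus\{\bar x\}$. There are a compact set $K$ with $\bar x,y\in K\subset\mathcal F$ and a continuous field $e(x)$ of feasible unit directions on $\mathcal F\setminus\{\bar x\}$ such that*

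*(i) $e(x)=(y-x)/|y-x|$ for $x\notin K$;*

*(ii) $m(x)\to0$ as $x\to\bar x$ within $K\setminus\{\bar x\}$.*

**Lemma 4** *Let $u\ge0$ be locally bounded on $\mathcal F\setminus\{\bar x\}$, with $u(x)\to0$ as $x\to\bar x$. There is a continuous function $\lambda$ on $\mathcal F$ with $\lambda(\bar x)=0$ and $\lambda>u$ elsewhere.*

**Proof of Theorem 3:**
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 2. Suppose that (i) fails. Then $C^\circ(\bar x;d)>\beta(\bar x;d)$ for some $\bar x$ and some feasible $d$. By scaling, we may assume that $\bar x+d\in\mathcal F$.

Choose $y\in S\setminus\{\bar x\}$ close to $\bar x+d$, and let $g$ maximize $\langle\cdot,y-\bar x\rangle$ on $\Lambda(\bar x)$. If $\rho$ bounds the norms in $\Lambda(\bar x)$, then $\langle g,d\rangle\ge C^\circ(\bar x;d)-2\rho|y-\bar x-d|$. So for $y$ close enough,
$$\beta(\bar x;d)<\langle g,d\rangle. \tag{5}$$
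By tameness, $g$ is accessible. Take $K$ and $e$ from Lemma 3, and a compact neighborhood $U\subset\mathcal F$ of $\bar x$. For $x\ne\bar x$ define
$$u(x)=\begin{cases}\max\{0,\ \beta(x;e(x))-\langle g,e(x)\rangle\},& x\in U\setminus K,\\ m(x),&\text{otherwise.}\end{cases}$$
This function is locally bounded, and in both cases
$$\beta(x;e(x))-\langle g,e(x)\rangle\le u(x). \tag{6}$$

Let us check that $u(x)\to0$ as $x\to\bar x$. Within $K$, this is Lemma 3(ii). For $x\in U\setminus K$, the direction $e(x)$ points to $y$. By Definition 4(b), there is $z\in S\cap[x,y]$ with
$$|z-x|\le|x-\bar x|,\qquad \beta(x;e(x))\le\langle C(z),e(x)\rangle+|x-\bar x| .$$
As $x\to\bar x$ outside $K$, we have $z\to\bar x$ and $e(x)\to\bar e=(y-\bar x)/|y-\bar x|$. Hence, by the choice of $g$,
$$\limsup\beta(x;e(x))\le C^\circ(\bar x;\bar e)=\langle g,\bar e\rangle ,$$
as required.

Take $\lambda$ from Lemma 4 and put
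$$H(x)=-g-\lambda(x)e(x)\quad(x\neq\bar x),\qquad H(\bar x)=-g. \tag{7}$$
This map is continuous on $\mathcal F$. Outside $K\cup U$ we have $\langle C(x)+H(x),e(x)\rangle\le m(x)-\lambda(x)<0$. Thus $C+H$ satisfies (B) with $y_0=y$, and $H$ is admissible.

By (5), the flow $\bar x$ is not a local normal equilibrium of $C+H$. For $x\ne\bar x$, inequality (6) gives
$$\beta(x;e(x))+\langle H(x),e(x)\rangle\le u(x)-\lambda(x)<0 .$$
So $C+H$ has no local normal equilibrium, and (iii) fails. □

The next two examples show that the restriction on the dimension and tameness are both needed.

**Example 3** Let $\mathcal F=[-1,1]$ and $C(x)=-\operatorname{sign}x$. This operator is tame, and (2) fails at $0$. Yet for any continuous $H$, a minimizer of $-|x|+\int_0^xH$ is a local normal equilibrium of $C+H$.

**Example 4** Let $\mathcal F=[-1,1]^2$ and $C(x)=(\varphi(x_1),0)$, where $\varphi(t)=-1$ for $t\le0$ and $\varphi(t)=\sin(1/t)$ for $t>0$. On the line $x_1=0$ we have $\beta(x;d)=-d_1$, so (2) fails for every dense set $S$.

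Nevertheless, (iii) holds, by an approximation argument in the spirit of Stallings [19]. Choose $a_n\downarrow0$ with $\varphi(a_n)=-1$, and replace $\varphi$ by $-1$ on $[0,a_n]$. The resulting operator $C_n$ is continuous, so $C_n+H$ has a Wardrop equilibrium $x^n$. If $x^n_1\notin(0,a_n]$ for some $n$, then $x^n$ is a local normal equilibrium of $C+H$. Otherwise $H_1(x^n)=1$ for all $n$, and any limit point of $(x^n)$ is such an equilibrium.

### 4.3 Uniqueness

Strict monotonicity is needed only near the equilibria. The proof is an index count, a method well known for smooth problems (see [16]).

**Theorem 4** *Let $C$ be locally bounded, normally regular and satisfy (B). If $C$ is strictly monotone in a neighborhood of each local normal equilibrium, then there is exactly one such equilibrium.*

**Proof:**
Let $x^*$ be an equilibrium, let $x\ne x^*$ be close to it, and put $d=x-x^*$. The function $t\mapsto\langle C(x^*+td),d\rangle$ is strictly increasing on $(0,1]$ and has a nonnegative limit at $0$. Using monotonicity between $x^*+\frac12d$ and the points near $x$, we get
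$$\langle g,x-x^*\rangle\ge\langle C(x^*+\tfrac12d),d\rangle>0\quad\text{for all }g\in\Phi(x). \tag{8}$$

Suppose that $x'$ and $x''$ are equilibria. Enlarge $N$ so that it contains them, and define $N'$ as in Theorem 2. Let $X$ consist of $x'$, $x''$ and all points of $N'$ that solve (4). This set is compact, and by the proof of Theorem 2 all its points are equilibria. By (8) they are isolated, so $X$ is finite. Surround its points by disjoint closed balls on which (8) holds.

By Cellina's approximation theorem (see [7]), there are continuous maps $f:N'\to E$ whose graphs lie arbitrarily close to the graph of $\Phi$ over $N'$. Let $P$ be the projection onto $N'$. By compactness, a sufficiently close $f$ has two properties. All fixed points of $x\mapsto P(x-f(x))$ lie inside the balls, and $\langle f(x),x-x^*\rangle>0$ for $x\in N'$ on the sphere around $x^*\in X$.

The homotopy
$$x\mapsto P\big(x-(1-s)f(x)-s(x-x^*)\big),\qquad 0\le s\le1,$$
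therefore has no fixed point on that sphere, and it ends at the constant map $x^*$. So each ball has fixed point index $1$. The total index on the compact convex set $N'$ is $1$ [7]. Hence $X$ is a single point, and $x'=x''$. □

In the arc form, this contains the uniqueness statement of [4, Theorem 2].

## 5 Piecewise continuous costs

Take finitely many hyperplanes of the affine hull of $Q$, each meeting $\operatorname{ri}\mathcal F$, and let $S$ be their complement in $\operatorname{ri}\mathcal F$. The *cells* $\mathcal F_i$ are the closures in $\mathcal F$ of the components of $S$. We call $C$ *piecewise continuous* if, on each component, it agrees with a map $C^i$ that is continuous on the cell $\mathcal F_i$. Such an operator is tame. Indeed, $\Lambda(x)=\{C^i(x):x\in\mathcal F_i\}$, and the sets $W_j$ can be taken as intersections of one component with small balls.

A *wall point* is a point $x\in\operatorname{ri}\mathcal F$ that lies on exactly one hyperplane. Let $\nu$ be the gradient of a linear function defining this hyperplane. Let $C^+$ and $C^-$ be the maps on its positive and negative sides. The *jump* at $x$ is $J=C^+(x)-C^-(x)$.

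**Theorem 5** *Let $\dim Q\ge2$ and let $C$ be piecewise continuous.*

*(i) Suppose that $C(x)\in\operatorname{conv}\{C^i(x):x\in\mathcal F_i\}$ for all $x$. Then $C+H$ has a local normal equilibrium for every admissible $H$ if and only if, at every wall point,*
$$J-\alpha\nu\in L^\perp\quad\text{for some }\alpha\ge0. \tag{9}$$

*(ii) In the path form, suppose that $c_k(x)=\min\{c^i_k(x):x\in\mathcal F_i\}$ for all $x$ and $k$. Then $C+H$ has a user equilibrium for every admissible $H$ if and only if, at every wall point and for all paths $k,l$ of the same O/D pair,*
$$\nu_l\ge\nu_k\ \Longrightarrow\ J_l\ge J_k. \tag{10}$$

**Proof:**
In both cases $C$ is locally bounded. Each of the two conditions says that
$$\langle\nu,d\rangle\ge0\ \Longrightarrow\ \langle J,d\rangle\ge0, \tag{11}$$
for all $d\in L$ in case (i), and for all swaps in case (ii). This does not depend on the orientation of $\nu$.

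*Sufficiency.* Fix $x$ and a feasible direction $d$, which is a swap in case (ii). Let $I$ index the cells containing $x$. Let $I'\subset I$ index the cells containing $x+td$ for all small $t>0$. For small $t$, no other cell contains $x+td$. We claim that
$$\langle C^i(x),d\rangle\le\langle C^j(x),d\rangle\qquad(i\in I,\ j\in I'). \tag{12}$$

Join an interior point of $\mathcal F_i$ to an interior point of $\mathcal F_j$ by a segment that meets the hyperplanes only at wall points. Let $z$ be a crossing point. Its hyperplane separates the two cells, so it contains $x$. Orient $\nu$ towards $\mathcal F_j$. Then $\langle\nu,d\rangle\ge0$, because $x+td\in\mathcal F_j$.

The segment $(x,z]$ consists of wall points between the same two cells. Passing to the limit in (11) along it gives $\langle C^+(x)-C^-(x),d\rangle\ge0$. Summing over the crossings proves (12).

Thus $C^\circ(x;d)\le\min_{j\in I'}\langle C^j(x),d\rangle$. In case (i), the right-hand side is at most $\beta(x;d)$. In case (ii), with $d=d_{kl}$,
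$$\beta_u(x;d)=\min_{j\in I'}c_l^j(x)-c_k(x)\ge\min_{j\in I'}\big(c^j_l(x)-c^j_k(x)\big).$$
So (2), respectively (3), holds, and Theorem 2 applies to $C+H$.

*Necessity in (i).* If (11) fails at a wall point $x$, then some $d\in L$ has $\langle\nu,d\rangle>0$ and $\langle J,d\rangle<0$. Hence $C^\circ(x;d)=\langle C^-(x),d\rangle>\langle C^+(x),d\rangle=\beta(x;d)$, and Theorem 3 applies.

*Necessity in (ii).* Let $\bar x$ be a wall point. All swaps are feasible near $\bar x$. We first show that (3) at $\bar x$ implies (10). Let $\nu_l\ge\nu_k$. With all costs evaluated at $\bar x$, inequality (3) gives
$$c_l^--c_k^-\le\beta_u(\bar x;d_{kl})\le c_l^+-c_k,\qquad
c_k^+-c_l^+\le\beta_u(\bar x;d_{lk})\le c_k^--c_l .$$
Since $c_k=\min\{c_k^+,c_k^-\}$, and similarly for $l$, we obtain
$$-J_l\le\max\{-J_k,0\},\qquad J_k\le\max\{J_l,0\}.$$
If $J_l\ge0$, the second inequality gives $J_k\le J_l$. If $J_l<0$, the first one does.

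Now suppose that (10) fails at $\bar x$. Then there are a swap $d$ and $g\in\{C^+(\bar x),C^-(\bar x)\}$ with
$$\beta_u(\bar x;d)<C^\circ(\bar x;d)=\langle g,d\rangle .$$
Near $\bar x$, the function $\beta_u(x;d)$ equals $\langle C^\pm(x),d\rangle$ off the hyperplane, and it is continuous along the hyperplane. Therefore
$$\limsup_{x\to\bar x}\beta_u(x;d)\le\langle g,d\rangle. \tag{13}$$

Apply Lemma 3 with $y=\bar x+\tau d\in\operatorname{ri}\mathcal F$, where $\tau>0$. Choose a compact neighborhood $U\subset\operatorname{ri}\mathcal F$ of $\bar x$ such that $\langle e(x),d\rangle\ge1$ on $U\setminus K$. This is possible since $|d|=\sqrt2$. For $x\neq\bar x$ put
$$u(x)=\begin{cases}\max\{0,\ \beta_u(x;d)-\langle g,d\rangle\},&x\in U\setminus K,\\ \sqrt M\,m(x),&\text{otherwise.}\end{cases}$$
By (13) and Lemma 3(ii), Lemma 4 applies. Define $H$ by (7). It is admissible for the same reason as in Theorem 3.

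At $\bar x$ and on $U\setminus K$ we have $\beta_u(x;d)+\langle H(x),d\rangle<0$, so these flows are not user equilibria of $C+H$. Suppose that some other flow $x$ is one. For each feasible swap $d'$ we have $\beta_u(x;d')\le\langle g,d'\rangle+2m(x)$, and hence $\langle g+H(x),d'\rangle\ge-2m(x)$.

The entries of the feasible direction $e(x)$ sum to zero within each O/D pair, and they are negative only on used paths. So $e(x)$ is a nonnegative combination of feasible swaps, with total weight $\frac12\|e(x)\|_1\le\frac12\sqrt M$. It follows that
$$-\lambda(x)=\langle g+H(x),e(x)\rangle\ge-\sqrt M\,m(x)=-u(x).$$
This contradicts $\lambda>u$. □

Note that no condition is needed where several thresholds meet.

## 6 Applications

### 6.1 Elastic demand

Let $B$ map path flows to O/D demands, and let $\Pi(q)$ be the reservation cost at demand $q$. Take
$$Q=\{(x,q):\ x\ge0,\ Bx=q,\ 0\le q\le\bar q\}$$
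with the operator $(C(x),-\Pi(q))$. The statements on local normal equilibria in Theorems 2–4 apply as they stand.

Suppose that $C$ satisfies Assumption 1 and that $-\Pi$ is monotone and defined everywhere. The proof of Corollary 1 and Lemma 1(i) then give the existence of the generalized normal equilibrium of [4, Theorem 6]. A local normal equilibrium continues to exist after adding any interactions between flows and demands that are continuous on $Q$.

### 6.2 Threshold charges

Consider the path form with $\dim Q\ge2$. An authority measures a load $\langle w,x\rangle$ and levies a charge when the load exceeds a threshold. We assume that the threshold lies strictly inside the range of the load on $\mathcal F$. A driver of pair $p$ on path $k$ then bears the additional cost $\Delta_pv_k$. Here $v_k\ge0$ is the fee, and $\Delta_p>0$ converts money into time.

Both conventions of Theorem 5 hold, with $\nu=w$ and $J_k=\Delta_pv_k$. We say that an equilibrium is *guaranteed* if it exists for all admissible continuous path costs.

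- A user equilibrium is guaranteed if and only if, within each pair, the fee $v_k$ is a nondecreasing function of the contribution $w_k$.
- A local normal equilibrium is guaranteed if and only if there is a single $\alpha\ge0$ such that $\Delta_pv_k-\alpha w_k$ is constant within each pair.

For example, a step toll on an arc, triggered by the flow on that arc, always guarantees a user equilibrium. It guarantees a local normal equilibrium exactly when all pairs that can choose whether to use the arc have the same $\Delta_p$.

A flat fee for entering a zone, triggered by the total distance driven in the zone, also guarantees a user equilibrium. It does not guarantee a local normal equilibrium if some pair has three paths with $0=w_1<w_2<w_3$.

Finally, consider a toll on arc $a$ triggered by the flow on another arc $b$. It guarantees neither equilibrium if some pair has two paths that agree in their use of $b$ and differ in their use of $a$.

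## 7 Conclusion

Once the normal equilibrium is stated in local form, monotonicity can be replaced by a condition on the discontinuities alone. For tame locally bounded costs in dimension at least two, no weaker condition ensures existence under all admissible continuous additions. For user equilibria we have proved the corresponding converse only for piecewise continuous costs, and the added path costs there need not be additive over arcs. The exact condition for user equilibria under additive perturbations, or with curved thresholds, is not determined here.

## 8 Appendix. Proofs of the technical lemmas

**Proof of Lemma 2:**
Since $\varphi$ is locally bounded and $R$ is continuous, each element of $\Lambda(x)$ has the form $R(x,g)$, where $g=\lim\varphi(z_n)$ for some $z_n\in S$, $z_n\to x$. It is therefore enough to verify Definition 4 for $\varphi$.

(i) We use two standard facts [2]. A semialgebraic map on $Q$ is continuous on $\operatorname{ri}Q$ outside the zero set of a polynomial $p$ that does not vanish identically on $Q$. A semialgebraic set has finitely many connected components.

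Put $S=\{z\in\operatorname{ri}\mathcal F:p(z)\ne0\}$. A line through a point of $S$ contains only finitely many zeros of $p$, which gives (b). For $x$ and $g$ as above, consider the decreasing sets
$$O_j=\{z\in\operatorname{ri}Q:\ p(z)\ne0,\ |z-x|+|\varphi(z)-g|<1/j\}.$$
They are nonempty, open and semialgebraic, and they lie in $\mathcal F$ for large $j$. Each has finitely many components, and each component of $O_{j+1}$ lies in a component of $O_j$. König's lemma gives a nested sequence of components, which proves (a).

(ii) We may ignore the indices for which $\langle w_i,\cdot\rangle$ is constant on $Q$. Each $\varphi_i$ has countably many discontinuities. Let $S$ be $\operatorname{ri}\mathcal F$ with the corresponding hyperplanes removed. This set is dense. A line through a point of $S$ meets each of these hyperplanes at most once, which gives (b).

Let $I$ be the set of indices $i$ for which $\varphi_i$ is discontinuous at $\langle w_i,x\rangle$. After passing to a subsequence, the nonzero numbers $\langle w_i,z_n-x\rangle$, $i\in I$, have signs independent of $n$. Let $W_j$ consist of the points $z\in\operatorname{ri}\mathcal F$ that have these signs and satisfy $|z-x|<1/j$. These sets are nonempty, convex, open and nested, and $\varphi$ tends to $g$ uniformly on them. □

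**Proof of Lemma 3:**
We work in the affine hull of $Q$. Given two points of a connected open set, there is a homeomorphism of the space that maps the first to the second and is the identity outside a compact subset of that set (see the proof of the homogeneity lemma in [13]).

Let $W_1,W_2,\dots$ be as in Definition 4, and put $W_0=\operatorname{ri}\mathcal F$. Since $\dim Q\ge2$, each set $W_j\setminus\{\bar x\}$ is connected. Put $p_0=y$, and choose $p_j\in W_j\setminus\{\bar x\}$ for $j\ge1$. For $j\ge0$, choose a homeomorphism $h_j$ with $h_j(p_{j+1})=p_j$ that is the identity outside a compact set $K_j\subset W_j\setminus\{\bar x\}$. The sets $K_j$ shrink to $\bar x$, so
$$K=\{\bar x,y\}\cup\bigcup_{j\ge0}K_j$$
is a compact subset of $\mathcal F$.

Put $\pi_j=h_0\circ h_1\circ\cdots\circ h_j$. This homeomorphism takes the value $y$ only at $p_{j+1}$. Every $x\ne\bar x$ has a neighborhood that misses $W_j$ for all large $j$. On this neighborhood the sequence $\pi_j$ is eventually constant and avoids $y$. Hence $\pi=\lim\pi_j$ is continuous on $\mathcal F\setminus\{\bar x\}$ and never equals $y$. Define
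$$e(x)=\frac{y-\pi(x)}{|y-\pi(x)|}\in L .$$

For $x\notin K$ we have $\pi(x)=x$. This gives (i) and shows that $e(x)$ is feasible there. The points of $K\setminus\{\bar x\}$ lie in $\operatorname{ri}\mathcal F$, where all directions of $L$ are feasible.

Finally, each $K_j$ has positive distance from $\bar x$. So a point $x\in K\setminus\{\bar x\}$ close to $\bar x$ belongs to some $K_j$ with $j$ large. Since $W_j$ is open, $m(x)\le\sup_{z\in W_j}|C(z)-g|$, and (ii) follows. □

**Proof of Lemma 4:**
Cover $\mathcal F\setminus\{\bar x\}$ by relatively open balls $B_\alpha$ on which $u$ is bounded, with centers $z_\alpha$ and radii at most $\frac12|z_\alpha-\bar x|$. Take a locally finite continuous partition of unity $(\chi_\alpha)$ subordinate to this cover [14], and put
$$\lambda(x)=|x-\bar x|+\sum_\alpha\chi_\alpha(x)\sup_{B_\alpha}u .$$
This function is continuous and exceeds $u$ on $\mathcal F\setminus\{\bar x\}$. If $x\in B_\alpha$, then all points of $B_\alpha$ lie within $3|x-\bar x|$ of $\bar x$. Hence $\lambda(x)\to0$ as $x\to\bar x$, and we may set $\lambda(\bar x)=0$. □
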